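# Clique Relaxations in Geometric Networks: The Maximum k-plex Problem on Unit Disk and Hyperbolic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum clique of a unit disk graph can be found in polynomial time. This paper extends that classical result to *k-plexes*, the vertex sets in which each member is nonadjacent to at most $k-1$ others. A maximum-cardinality k-plex of an $n$-vertex unit disk graph can be found in time $k^{O(k^2)}n^{O(1)}$, where the exponent of $n$ is a large constant independent of $k$. The same bound holds with high probability on threshold hyperbolic random graphs with power law exponent strictly between 2 and 3. For every distance-threshold graph in the Euclidean or hyperbolic plane, the weighted problem is solvable in time $n^{O(k)}$, and the k-plex polytope has an extended formulation of size $n^{O(k)}$. None of the algorithms needs coordinates. On unit disk graphs, the decision problem is NP-complete when $k$ is part of the input, and the weighted problem is W[1]-hard with parameter $k$.

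**Keywords.** maximum k-plex problem; clique relaxations; unit disk graphs; hyperbolic random graphs; power law graphs; fixed-parameter tractability; extended formulations

## 1 Introduction

### 1.1 Geometry and Complex Networks

In many networks, links arise from proximity. Wireless stations communicate when they are within range, and people tend to associate with others who resemble them. The simplest model places the vertices in a plane and joins two of them when their distance is at most a threshold. In the Euclidean plane this gives the *unit disk graphs* [Clark et al., 1990]. Random placement in the hyperbolic plane gives the *hyperbolic random graphs* [Krioukov et al., 2010]. These are a standard model of social and technological networks, because they combine a power law degree distribution with strong clustering [Gugelmann et al., 2012].

A basic task in such networks is to find a large cohesive group. Since one missing edge destroys a clique, Seidman and Foster [1978] proposed the more tolerant k-plex. Balasundaram et al. [2011] introduced the corresponding optimization problem, proved it NP-hard for every fixed $k$, and began the study of its polytope. Their main computational target was power law graphs, on which they solved large instances to optimality. Their work raises the question of whether the problem is provably tractable in a natural model of these networks.

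### 1.2 Cliques and Clique Relaxations in Geometric Graphs

For cliques the answer is known. Clark et al. [1990] gave a polynomial algorithm for unit disk graphs, and Raghavan and Spinrad [2003] removed the need for coordinates. The hyperbolic counterparts are due to Bläsius et al. [2018] and Oh and Oh [2023]. Recent work improves the running times [Tkachenko and Wang, 2025, da Fonseca et al., 2026]. The approach is to reduce to *cobipartite* graphs, the complements of bipartite graphs, and then use matching. This does not suffice for $k=2$, because the maximum 2-plex problem is NP-hard on cobipartite graphs [Yannakakis, 1981].

Exact k-plex algorithms are known whose running times are exponential in the degeneracy, the weak closure, or the gap between the degeneracy and the optimum [Koana et al., 2020, Wang et al., 2023]. These parameters are unbounded on unit disk graphs. On that class, approximation algorithms are available for the complementary co-k-plex problem [Balasundaram et al., 2010].

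The closest structural work is that of Atminas and Zamaraev [2018] on complements of cobipartite unit disk graphs. These complements have no long induced cycles, so the quasi-polynomial algorithms of Gartland et al. [2021] for sparse induced subgraphs apply to them. To our knowledge, no polynomial algorithm for the maximum k-plex problem was known for any $k\ge2$, either on unit disk graphs or on hyperbolic random graphs with exponent between 2 and 3.

## 2 Background

Let $G=(V,E)$ have $n$ vertices and complement $\bar G$, and let $N(v)$ and $N[v]$ denote open and closed neighborhoods. Two distinct nonadjacent vertices are *far* from each other and form a *far pair*. Put $F(v)=V\setminus N[v]$. For $X\subseteq V$, put $F(X)=\bigcup_{v\in X}F(v)$ and $F[X]=X\cup F(X)$. Throughout, $1\le k\le n$ and $d=k-1$.

**Definition 1** *A set $S\subseteq V$ is a k-plex if $|F(v)\cap S|\le d$ for all $v\in S$. The k-plex polytope $P_k(G)$ is the convex hull of the incidence vectors of the k-plexes.*

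**Definition 2** *$G$ is a uniform disk graph if its vertices can be placed in the Euclidean or hyperbolic plane so that, for some $R>0$, two vertices are adjacent exactly when their distance is at most $R$. In the Euclidean case $G$ is a unit disk graph.*

Let $s(G)$ be the least $s$ such that every closed neighborhood is a union of $s$ cliques. Sectors of $60^\circ$ show that $s(G)\le6$ for unit disk graphs. The edge elimination orderings used for the clique problem give the following result.

**Theorem 1 (Raghavan and Spinrad, 2003; Oh and Oh, 2023)** *Given a uniform disk graph without coordinates, one can list in polynomial time $O(n^2)$ cobipartite induced subgraphs such that every clique lies in one of them. In particular, a maximum weight clique can be found in polynomial time.*

**Our contributions.** The main result, Theorem 5, finds a maximum-cardinality k-plex of a uniform disk graph in time $(s(G)k)^{O(k^2)}n^{O(1)}$. The problem is therefore fixed-parameter tractable on unit disk graphs with $k$ as the only parameter, whatever the size of the solution. Theorem 6 obtains the same conclusion, with high probability, for threshold hyperbolic random graphs with exponent in $(2,3)$.

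After geometric preparations in Sec. 3, the proof has two parts. Sec. 4 decomposes every k-plex using at most 30 of its members at a time, together with the members far from them. This already gives an algorithm for the weighted problem and an extended formulation, both polynomial for fixed $k$. Sec. 5 shows that, in a suitably chosen optimal solution, the members far from a given member can be recovered from just three vertices by a bounded search. This removes $k$ from the exponent. All algorithms are deterministic and read only the graph. The results are theoretical: the polynomials have high degree, and we report no experiments.

### 2.1 Computational Complexity

**Theorem 2** *On unit disk graphs, (1) deciding whether there is a k-plex of a given size is NP-complete when $k$ is part of the input; (2) the maximum weight k-plex problem is W[1]-hard with parameter $k$.*

PROOF. See Appendix A.

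Thus the dependence on $k$ in Theorem 5 cannot be polynomial unless P = NP, and that theorem cannot be extended to weights unless FPT = W[1].

## 3 The Geometry of Missing Edges

Fix a representation of a uniform disk graph $G$; it is used only in proofs. After increasing $R$ slightly and perturbing the points, we may assume that they are distinct, that no three are collinear, and that no distance equals $R$. Let $D(v)$ be the open disk of radius $R$ about $v$, so that $N[v]=V\cap D(v)$. Disks are convex in both planes. Hyperbolic lines are straight in the Klein model, so arguments about crossings and orientation apply to both planes.

### 3.1 Crossing Pairs

Two far pairs are *independent* if they are disjoint and the other four pairs on their vertices are edges. In the Euclidean case, Lemma 1 is due to Atminas and Zamaraev [2018], and Lemma 2 follows from their results and those of Hell et al. [2019]. We give proofs that cover both planes.

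**Lemma 1** *The segments of two independent far pairs cross.*

PROOF. None of the four points lies in the triangle of the other three, since the disk of its partner contains that triangle. Hence they form a convex quadrilateral. If the far pairs were opposite sides, the diagonals would have total length greater than $2R$ by the triangle inequality, although both are edges. □

**Lemma 2** *Let $uv$ be a far pair. The far pairs inside $N(u)\cap N(v)$ have a strict partial order $\prec$ in which two pairs are comparable if and only if they are independent.*

PROOF. The line $uv$ splits $N(u)\cap N(v)$ into sets $A$ and $B$. Order each set counterclockwise as seen from $u$. By Lemma 1, every far pair in $A\cup B$ crosses the segment $uv$, so it has the form $ab$ with $a\in A$ and $b\in B$. We claim that independent pairs $ab$ and $a'b'$ satisfy
$$a<a'\iff b<b'. \tag{1}$$

The line $aa'$ misses the segment $uv$. Otherwise $a$ would lie in the triangle $a'uv\subseteq D(b)$, or $a'$ in the triangle $auv\subseteq D(b')$. The same holds for the line $bb'$. The point $w$ where $ab$ crosses $uv$ is interior to the convex quadrilateral $aa'bb'$, so $(w,a,a')$ and $(w,b,b')$ have the same orientation. Sliding $w$ to $u$ changes neither orientation, which proves (1).

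Put $ab\prec a'b'$ if the pairs are independent and $a<a'$. Suppose $a_1b_1\prec a_2b_2\prec a_3b_3$. If $a_1b_3$ or $a_3b_1$ were a far pair, it would be independent of $a_2b_2$ and would violate (1). Hence $a_1b_1\prec a_3b_3$. □

**Lemma 3** *Let $uv$ be a far pair and $U\subseteq N(u)\cap N(v)$. Suppose each $w\in U$ has a vertex $x(w)$ far from both $u$ and $w$. Then there is $U_0\subseteq U$ with $|U_0|\le2$ such that no vertex of $U$ belongs to a far pair disjoint from $F[\{u,v\}\cup U_0\cup x(U_0)]$. If $U$ is nonempty, so is $U_0$.*

PROOF. On each side of the line $uv$ that meets $U$, select the vertex $w^*\in U$ maximizing the angle $\angle uvw^*$. These vertices form $U_0$. Suppose $wy$ is a far pair disjoint from the stated set, where $w\in U$ lies on the side of $w^*$. By Lemma 1, $wy$ crosses $uv$, $u\,x(w^*)$ and $x(w^*)\,w^*$. Thus $u$ and $w^*$ lie strictly on one side of the line $wy$, and $v$ lies on the other. In particular, the segments $vw$ and $uw^*$ are disjoint. Since $w$ is inside the angle $uvw^*$, it lies in the triangle $uvw^*\subseteq D(y)$, a contradiction. □

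### 3.2 Disks of Equal Radius

For distinct vertices $x$ and $z$, the set $D(x)\cap\partial D(z)$ consists of the points of the circle $\partial D(z)$ strictly on the side of $x$ of the perpendicular bisector of $xz$. It is therefore empty or an open arc shorter than a semicircle.

**Lemma 4** *For any vertices $x,y,z$, the set $(D(x)\cap D(y))\setminus D(z)$ is connected or empty.*

PROOF. Assume $z\notin\{x,y\}$ and put $L=D(x)\cap D(y)$. If $L$ misses $D(z)$, the set is convex. Otherwise, move from any point of $L\setminus D(z)$ straight toward a point of $L\cap D(z)$. We stay in $L\setminus D(z)$ until we reach $L\cap\partial D(z)$. This last set is the intersection of two arcs shorter than a semicircle, so it is connected. □

**Lemma 5** *Let $ay$ be a far pair and $\emptyset\ne Z\subseteq N(a)\cap N(y)$. There are $z_1,z_2\in Z$, possibly equal, such that for every $z\in Z$ the set $F(z)\cap N[z_1]\cap N[z_2]$ is contained in $N[a]$ or in $F(a)$.*

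PROOF. The arcs $D(z)\cap\partial D(a)$, $z\in Z$, all contain the point where the segment $ay$ leaves $D(a)$. Each is shorter than a semicircle, so their intersection equals the intersection of two of them, say those of $z_1$ and $z_2$. For every $z\in Z$, the set $(D(z_1)\cap D(z_2))\setminus D(z)$ then misses $\partial D(a)$. By Lemma 4 it lies entirely inside or entirely outside $D(a)$. □

Given a vertex $c$, order the other vertices cyclically by their direction from $c$. An *interval* of a set $P\subseteq V\setminus\{c\}$ is a subset that is consecutive in the induced cyclic order. A vertex *straddles* an interval $J$ of $P$ if it is far from a vertex of $J$ and from a vertex of $P\setminus J$. Part (1) below is a known property of disks with a common point [Ackerman et al., 2020].

**Lemma 6** *Fix $c\in V$ and $P\subseteq V\setminus\{c\}$.*

1. *If $x,z\in N[c]$, then $F(x)\setminus F(z)$ is an interval of $F(x)\triangle F(z)$.*
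2. *Let $I\subseteq N[c]$, and let each vertex of $P$ be far from at most $h$ vertices of $I$, where $h\ge1$. Then each interval of $P$ is straddled by fewer than $8h$ vertices of $I$.*
3. *If $P\subseteq N(c)$ is a union of $s$ cliques, then $P$ can be partitioned into at most $4s^2$ intervals that are cliques.*

PROOF. Let $x,y,z\in N[c]$, $p\in F(x)\setminus F(z)$ and $p'\in F(y)\setminus F(z)$. On the ray from $c$ through $p$, the points up to $p$ lie in $D(z)$ and the later points lie outside $D(x)$. Hence this ray misses $(D(x)\cap D(y))\setminus D(z)$, and likewise so does the ray through $p'$. Lemma 4 gives:

(∗) The rays through $p$ and $p'$ do not separate two vertices of $F(z)\setminus(F(x)\cup F(y))$.

Part (1) is the case $x=y$.

For (2), let $J$ be the interval. For each straddling $i\in I$, choose $q_i\in J$ and $q_i'\in P\setminus J$ far from $i$. Draw an arc from $i$ to each other straddling vertex that is far from $q_i$ or $q_i'$. Outdegrees are at most $2(h-1)$, so the underlying graph is $(4h-3)$-colorable. If there are $8h$ straddling vertices, then three of them, $x,z,y$, have no arcs between them. Name them so that $q_x,q_z,q_y$ occur in this order along $J$. The rays through $q_x$ and $q_y$ separate $q_z$ from $q_z'$, contrary to (∗).

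For (3), fix a partition of $P$ into $s$ cliques and split $P$ in two by a line through $c$. Scan one half in angular order, starting a new interval whenever the next vertex is far from a member of the current interval. The breaks give far pairs $p_jp_j'$ with $p_1<p_1'\le p_2<p_2'\le\cdots$. It suffices to show that there are at most $s^2$ breaks in each half.

Otherwise there are $j<l$ such that $p_j,p_l$ share a clique of the partition, and so do $p_j',p_l'$. Then $p_j<p_j'<p_l<p_l'$. The vertex $p_j'$ is outside the triangle $cp_jp_l\subseteq D(p_j)$, and $p_l$ is outside the triangle $cp_j'p_l'\subseteq D(p_l')$. Hence the edges $p_jp_l$ and $p_j'p_l'$ cross. By the triangle inequality, the far pairs $p_jp_j'$ and $p_lp_l'$ have total length less than $2R$, a contradiction. □

## 4 The k-plex Polytope

A *circuit* is a rooted acyclic digraph whose nodes represent nonempty families of subsets of $V$. A leaf represents one set, or all cliques of a cobipartite induced subgraph. A *union node* represents the union of its children's families. A *product node* has two children whose families $\mathcal A,\mathcal B$ use disjoint sets of vertices, and represents $\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$. A maximum weight member of the root family can be found from the leaves upward, in time polynomial in $n$ and the size of the circuit.

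A *list* $\mathcal L$ is a set of pairs $(v,Y)$ with $Y\subseteq F(v)$ and $|Y|\le d$, including all pairs $(v,\emptyset)$. It *covers* a k-plex $S$ if $(v,F(v)\cap S)\in\mathcal L$ for all $v\in S$.

**Theorem 3** *Given a uniform disk graph and a list $\mathcal L$, one can construct in time $k^{O(k)}|\mathcal L|^{30}n^{O(1)}$ a circuit whose root family consists of k-plexes and includes every k-plex covered by $\mathcal L$.*

The construction recurses on the components left after deleting a few closed neighborhoods of $\bar G$. Broersma et al. [1999] used this type of recursion for independent sets in asteroidal triple-free graphs.

PROOF. *States.* A *frame* is a pair $(\Lambda,C)$ with $|\Lambda|\le30$, $\Lambda\subseteq C\subseteq F[\Lambda]$, and $(v,F(v)\cap C)\in\mathcal L$ for all $v\in\Lambda$. There are at most $(|\mathcal L|+1)^{30}$ frames, and each has $|C|\le30k$.

A *state* $\sigma=(\Lambda,C,M,b)$ consists of a frame, the vertex set $M$ of a component of $\bar G-F[\Lambda]$, and a budget $b:C\to\{0,\dots,d\}$. We extend budgets by zero outside $C$. We also allow a root state with $\Lambda=C=\emptyset$ and $M=V$. A set $A\subseteq M$ is *admissible* for $\sigma$ if
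$$|F(x)\cap(A\cup C)|\le d\quad\forall x\in A,\qquad |F(c)\cap A|\le b(c)\quad\forall c\in C.$$
The admissible sets of the root are the k-plexes.

*Rules.* By induction on $|M|$, let $\mathcal A(\sigma)$ consist of the following sets.

(R1) If $|M|=1$, all admissible sets.

(R2) All cliques of $G[M\setminus F(C)]$, including the empty set.

(R3) Take a frame $(\Lambda',C')$ with $\Lambda\subseteq\Lambda'$, $C\subseteq C'$ and $M\cap F[\Lambda']\ne\emptyset$. Put $C_0=C'\cap M$, and let $M_1,\dots,M_r$ be the components of $\bar G[M\setminus F[\Lambda']]$. Define
$$\beta(c)=\begin{cases}b(c)-|F(c)\cap C_0|,&c\in C,\\ d-|F(c)\cap(C\cup C_0)|,&c\in C_0.\end{cases}$$
Take states $\sigma_j=(\Lambda_j,C'\cap F[\Lambda_j],M_j,b_j)$ with $\Lambda_j\subseteq\Lambda'$ and $\sum_jb_j\le\beta$ on $C\cup C_0$. Include every set $C_0\cup A_1\cup\dots\cup A_r$ with $A_j\in\mathcal A(\sigma_j)$.

*Soundness.* Every set in $\mathcal A(\sigma)$ is admissible. This is clear for (R1) and (R2). In (R3), there are no far pairs between different sets $M_j$. Also, $M_j$ is a component of $\bar G-F[\Lambda_j]$, so every vertex of $C\cup C_0$ far from a vertex of $M_j$ lies in $C'\cap F[\Lambda_j]$. Admissibility for $\sigma_j$ thus gives the constraints at the vertices of $A_j$, and $\sum_jb_j\le\beta$ gives those at $C\cup C_0$.

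*Size.* Theorem 1 represents (R2) as a union of leaves. For (R3), fix $\sigma$ and $(\Lambda',C')$ with $\beta\ge0$, and create nodes $[j,\gamma]$ for $0\le j\le r$ and integer vectors $0\le\gamma\le\beta$. Node $[0,\gamma]$ represents $\{C_0\}$. Node $[j,\gamma]$ is the union, over the states $\sigma_j$ with $b_j\le\gamma$ on $C\cup C_0$, of the products of $\mathcal A(\sigma_j)$ and $[j-1,\gamma-b_j]$. Then $[r,\beta]$ represents the required sets. Each frame $(\Lambda',C')$ accounts for $k^{O(k)}n^{O(1)}$ nodes and arcs, which gives the stated bound.

*Completeness.* Let $S$ be a k-plex covered by $\mathcal L$. For $\Lambda\subseteq S$, call $(\Lambda,M)$ *good* if $S\cap M\in\mathcal A(\Lambda,C,M,b)$, where $C=S\cap F[\Lambda]$ and $b(c)=|F(c)\cap S\cap M|$. By (R1) and (R2), the pair is good if $|M|=1$ or if $S\cap M\cap F(S)=\emptyset$. By (R3), it is also good under the following condition: there is $\Lambda'$ with $\Lambda\subseteq\Lambda'\subseteq S$, $|\Lambda'|\le30$ and $M\cap F[\Lambda']\ne\emptyset$, such that each resulting component $M_j$ forms a good pair with some $\Lambda_j\subseteq\Lambda'$.

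*Step 1. If $\Lambda$ is a union of at most three far pairs of $S$, and $S\cap M$ is a clique, then $(\Lambda,M)$ is good.*

Put $U=S\cap M\cap F(S)$, which we may assume to be nonempty. Each $w\in U$ is far from some $x(w)\in S$. This vertex is outside $M$, and hence in $F[\Lambda]$. It is not in $\Lambda$, since $w\notin F[\Lambda]$. So $x(w)$ is far from an endpoint of one of the three pairs.

For each of the at most six ordered pairs $(u,v)$, apply Lemma 3 to those $w\in U$ with $x(w)$ far from $u$. Add all the resulting sets $U_0\cup x(U_0)$ to $\Lambda$. This gives a set $\Lambda'\subseteq S$ that meets $M$ and has at most $6+6\cdot4=30$ vertices. Each component $M_j$ is now a single vertex or is disjoint from $U$. Hence every $(\Lambda',M_j)$ is good.

*Step 2.* Fix a far pair $uv$ in $S$ and the order of Lemma 2. Add a least element $-\infty$ and a greatest element $+\infty$, both treated as empty vertex sets. Let $e^-\prec e^+$, each being one of these symbols or a far pair in $S\cap N(u)\cap N(v)$. Put $\Lambda=\{u,v\}\cup e^-\cup e^+$. *If $M$ is a component of $\bar G-F[\Lambda]$ and every far pair $f$ in $M$ satisfies $e^-\prec f\prec e^+$, then $(\Lambda,M)$ is good.*

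Use induction on $|M|$. By Step 1, assume that $S\cap M$ contains a far pair $e$, and take $\Lambda'=\Lambda\cup e$. Components with one vertex are good, so consider $M_j$ with $|M_j|\ge2$. Its far pairs are independent of $e$, and hence comparable with $e$. Two pairs sharing a vertex are incomparable, so by transitivity they lie on the same side of $e$. Since $M_j$ is connected in $\bar G$, all its far pairs lie on one side, say before $e$.

Put $\Lambda_j=\{u,v\}\cup e^-\cup e$, and let $M'$ be the component of $\bar G-F[\Lambda_j]$ containing $M_j$. The same connectivity argument shows that every far pair $f$ of $M'$ satisfies $e^-\prec f\prec e$. Then $f\prec e^+$, so $M'$ avoids $F[e^+]$. Thus $M'=M_j$, and $(\Lambda_j,M_j)$ is good by induction.

Finally, if $S$ is a clique, the root generates it by (R2). Otherwise apply (R3) with $\Lambda'=\{u,v\}$, followed by Step 2 with $e^\pm=\pm\infty$. □

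**Theorem 4** *For a uniform disk graph $G$, a maximum weight k-plex can be found in time $n^{O(k)}$. Within the same time one can construct a linear system with $n^{O(k)}$ variables and inequalities whose projection is $P_k(G)$.*

PROOF. Apply Theorem 3 to the list of all pairs $(v,Y)$, of which there are at most $n^k$. The root family is then the family of all k-plexes, which proves the first claim.

For the second, we use the flow description of dynamic programs [Martin et al., 1990]. Give each arc a nonnegative flow. Let $\lambda_g$ be the flow entering node $g$, with $\lambda_{\rm root}=1$. A union node divides $\lambda_g$ among its outgoing arcs, and a product node sends $\lambda_g$ along each of its two arcs. The convex hull of a leaf family is a point or the stable set polytope of a bipartite graph, so it has a description $A_\ell x\le b_\ell$ of polynomial size. Impose $A_\ell x^\ell\le\lambda_\ell b_\ell$ at each leaf $\ell$, and put $x=\sum_\ell x^\ell$.

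A derivation of a k-plex gives a feasible solution projecting to its incidence vector. Conversely, fix $w\in\mathbb R^V$ and let $\mathrm{val}(g)$ be the maximum weight in the family of $g$. At every inner node, $\lambda_g\mathrm{val}(g)$ is at least the sum of the children's values weighted by the outgoing flows. Summing these inequalities gives $\mathrm{val}({\rm root})\ge\sum_\ell\lambda_\ell\mathrm{val}(\ell)\ge w\cdot x$. As $w$ is arbitrary, $x\in P_k(G)$. □

## 5 A Fixed-Parameter Algorithm

We now replace the list of all pairs by a much shorter one. Assume $k\ge2$, and suppose for the moment that a number $s\ge s(G)$ is known. Call a k-plex *extremal* if it has maximum cardinality and, subject to this, the fewest far pairs.

### 5.1 Localization by Three Vertices

For a triple $(a,z_1,z_2)$ with $z_1,z_2\in N(a)$, define the following sets from the graph.

- $L=N[z_1]\cap N[z_2]$ and $L_0=L\cap N[a]$.
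- $I$ is the set of vertices of $L_0$ adjacent to all other vertices of $L_0$. It is a clique. A vertex is *shallow* if it is far from at most $4d$ vertices of $I$.
- $Q$ is the set of shallow vertices in $L\cap F(a)$.
- $I^*$ is the set of vertices of $I$ that are far both from a vertex of $Q$ and from a shallow vertex of $N[a]\setminus L$.

**Lemma 7** *Let $S$ be extremal with $|S|>d^2+1$. Let $a\in S$ and $Y=F(a)\cap S\ne\emptyset$. There are $z_1,z_2\in S\cap N(a)$ for which (1) $Y\subseteq Q$; (2) every k-plex inside $I\cup Q$ has at most $|I|+k^2$ vertices; (3) $|I^*|\le64d$, and no vertex of $(I\setminus I^*)\cap F(Y)$ is far from a vertex of $S\setminus Y$.*

PROOF. Put $Z=S\setminus F[Y]$. Since $|S\setminus Z|\le d+1+d(d-1)=d^2+1$, the set $Z$ is nonempty. Choose $z_1,z_2$ by Lemma 5, using any $y\in Y$. Then $Y\subseteq L$, $|S\setminus L|\le2d$ and $|S\setminus L_0|\le3d$. The set $(S\cap L_0)\cup I$ is a k-plex, so optimality gives $|I\setminus S|\le3d$. Every vertex of $S$ is therefore shallow, which proves (1).

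Put $S_0=(Z\cap L)\setminus I$. Each $z\in S_0$ lies in $L_0\setminus I$, so it is far from some vertex of $L_0$. By Lemma 5 it is adjacent to all of $Q$, and by the definition of $I$ it is adjacent to all of $I$. Hence, for any k-plex $P\subseteq I\cup Q$, the disjoint union $S_0\cup P$ is a k-plex. This gives
$$|S_0|+|P|\le|S|\le|S_0|+|I|+2d+d^2+1=|S_0|+|I|+k^2,$$
which proves (2).

Each vertex of $I^*$ is, for some $j\in\{1,2\}$, far from shallow vertices in both $F(a)\setminus F(z_j)$ and $F(z_j)\setminus F(a)$. Apply Lemma 6(1) and (2) with $c=a$ and $h=4d$ to the shallow vertices of $F(a)\triangle F(z_j)$. There are fewer than $32d$ such vertices of $I$ for each $j$. Finally, a vertex of $S\setminus Y$ that is far from a vertex of $I$ is a shallow vertex of $N[a]\setminus L$. This proves (3). □

### 5.2 Exchange and Branch

By Lemma 7(2), vertices of $Q$ can enlarge the clique $I$ only slightly. We show that $Y$ supplies an improving exchange, and that there is room for only a few disjoint exchanges.

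For $K\subseteq I\cup Q$, put $I_K=I\setminus(I^*\cup K)$. A *$K$-move* is a pair $(X,T)$ with $X\subseteq Q\setminus K$ and $T\subseteq F(X)\cap I_K$ such that
$$|T|<|X|\le d,\qquad |F(x)\cap(I_K\setminus T)|\le d\quad\forall x\in X.$$
Its *support* is $X\cup(F(X)\cap I_K)$, which has at most $5d^2$ vertices.

**Lemma 8** *In the setting of Lemma 7, put $Y^+=Y\cup(F(Y)\cap I)$. Let $K\subseteq Y^+$ satisfy $F(K\cap Y)\cap I\subseteq K$. Then (1) if $Y\not\subseteq K$, some $K$-move has its support inside $Y^+\setminus K$; (2) every family of $K$-moves with pairwise disjoint supports has at most $500s^2k^2$ members.*

PROOF. (1) Put $T=(F(Y)\cap I_K)\setminus S$. If $T=\emptyset$, then $(\{y\},\emptyset)$ is a suitable move for any $y\in Y\setminus K$.

Otherwise put $X=Y\cap F(T)$. This set is nonempty, and the hypothesis on $K$ gives $X\cap K=\emptyset$. By Lemma 7(3), no vertex of $T$ is far from any vertex of $S'=(S\setminus X)\cup T$. Thus $S'$ is a k-plex. It has fewer far pairs than $S$, since the pairs $ax$ with $x\in X$ have disappeared. Extremality forces $|T|<|X|$. For $x\in X$, the set $F(x)\cap(I_K\setminus T)$ lies in $S$ and so has at most $d$ elements. Hence $(X,T)$ is a suitable move.

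(2) Use Lemma 6 with $c=z_1$. It partitions $Q$ into at most $4s^2$ intervals that are cliques, and at most $128ds^2$ vertices of $I$ straddle any of them. Discard the moves whose supports contain a straddling vertex. There are at most $128ds^2$ such moves.

For a remaining move $(X,T)$, the sets $T_J=T\cap F(X\cap J)$ partition $T$ as $J$ ranges over the intervals. Some $J$ therefore has $|T_J|<|X\cap J|$. Replace the move by $(X\cap J,T_J)$, which is again a $K$-move, with support inside the old support.

Suppose that $m$ of the resulting moves use the same interval $J$. Remove all their sets $T$ from $I_K$ and add all their sets $X$. The result is a k-plex. Indeed, $I$ and $J$ are cliques, each added vertex is far from at most $d$ retained vertices, and each retained vertex is far from added vertices of at most one move. Since $|K|\le|Y^+|\le5d^2$, this k-plex has at least $|I|-64d-5d^2+m$ vertices. Lemma 7(2) gives $m\le70k^2$. The original family thus had at most $128ds^2+280s^2k^2\le500s^2k^2$ members. □

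**Algorithm 1** Construction of a short list: **LIST$(G,k,s)$**

> $\mathcal L\leftarrow\{(v,\emptyset):v\in V\}$
> **for** each triple $(a,z_1,z_2)$ with $z_1,z_2\in N(a)$ **do** compute $I,Q,I^*$ and call EXPAND$(\emptyset)$
> **return** $\mathcal L$
>
> EXPAND$(K)$:
> 1. **if** $|K|>5d^2$ or $|K\cap Q|>d$ **then return**
> 2. add $(a,K\cap Q)$ to $\mathcal L$
> 3. greedily find a maximal family of $K$-moves with pairwise disjoint supports
> 4. **if** the family has more than $500s^2k^2$ members **then return**
> 5. **for** each vertex $t$ in these supports **do** EXPAND$(K\cup\{t\}\cup(F(t)\cap I))$

**Lemma 9** *Algorithm 1 runs in time $(sk)^{O(k^2)}n^{O(1)}$. Its list has at most $(sk)^{O(k^2)}n^3$ pairs and covers every extremal k-plex with more than $d^2+1$ vertices.*

PROOF. For each triple, the recursion has depth $O(k^2)$ and each call has $O(s^2k^4)$ children. This bounds the size of the list.

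To implement line 3, consider the bipartite graph of far pairs between $I$ and $Q$. Enumerate $Q$ as $q_1,q_2,\dots$ in angular order around $a$. Let bag $j$ contain $q_j$, the set $F(q_j)\cap I$, and the vertices of $I$ straddling $\{q_1,\dots,q_j\}$. Apart from isolated vertices, these bags form a path decomposition, and its width is $O(k)$ by Lemma 6(2). A tree decomposition of width $O(k)$ can therefore be computed without coordinates in time $2^{O(k)}n$ [Korhonen, 2021].

To avoid the supports already chosen, exclude from $X$ every $q$ for which $\{q\}\cup(F(q)\cap I_K)$ meets them. A further move, if one exists, is found by dynamic programming on the decomposition. The table records $|X|$, $|T|$, which bag vertices belong to these sets, and, for each bag vertex in $X$, how many vertices of $I_K\setminus T$ far from it have been counted. Vertices of $T$ outside $F(X)$ are deleted at the end. This takes time $k^{O(k)}n^{O(1)}$.

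Now take $S,a,Y$ and the triple from Lemma 7. Consider a call whose set $K$ satisfies the hypothesis of Lemma 8, as $K=\emptyset$ does. It does not stop in line 1 or line 4. If $Y\subseteq K$, it records $(a,Y)$. Otherwise, by maximality, a support found in line 3 meets the support of the move in Lemma 8(1). Hence line 5 tries some $t\in Y^+\setminus K$, which gives a strictly larger set satisfying the same hypothesis. Eventually $(a,Y)$ is recorded. □

**Theorem 5** *A maximum-cardinality k-plex of a uniform disk graph $G$ can be found, without coordinates, in time $(s(G)k)^{O(k^2)}n^{O(1)}$. On unit disk graphs the time is $k^{O(k^2)}n^{O(1)}$. The exponent of $n$ is an absolute constant.*

PROOF. Theorem 1 handles $k=1$. Let $k\ge2$ and let $s\ge s(G)$ be known. Lemma 9 and Theorem 3 produce a k-plex in time $(sk)^{O(k^2)}n^{O(1)}$, and it is optimal whenever the optimum exceeds $d^2+1$.

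If the optimum is at most $d^2+1$, then all degrees are less than $s(d^2+1)$. Whenever this degree bound holds, we also test each size $p\le d^2+1$ directly. A set of size $p$ is a k-plex exactly when it is a disjoint union of connected sets that each induce minimum degree at least $p-k$. List all such connected sets with at most $p$ vertices. There are at most $n(sk^2)^{O(p)}$ of them. Disjoint members of total size $p$ can be found by deterministic color-coding [Alon et al., 1995], using dynamic programming over subsets of $p$ colors. Return the largest k-plex found by either method.

To obtain $s$, cover each closed neighborhood by repeatedly removing a maximum clique. The greedy set cover bound gives $s(G)\le s\le s(G)(1+\ln n)$. Since $(1+\ln n)^t\le t!\,en$ for every positive integer $t$, the extra factor $(1+\ln n)^{O(k^2)}$ is at most $k^{O(k^2)}n$. □

### 5.3 Peeling and Power Law Graphs

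Fix $\alpha\in(1/2,1)$ and $\nu\in\mathbb R$, and put $R=2\ln n+\nu$. The threshold hyperbolic random graph has $n$ independent points in a hyperbolic disk of radius $R$, with uniform angles and radial density $\alpha\sinh(\alpha r)/(\cosh(\alpha R)-1)$. Points at distance at most $R$ are adjacent. The degrees follow a power law with exponent $2\alpha+1\in(2,3)$ [Gugelmann et al., 2012].

Here $s(G)$ need not be bounded. We first apply the peeling step used for k-plexes by Balasundaram et al. [2011]. Our analysis of it follows that of Oh and Oh [2023] for cliques.

**Theorem 6** *There is an algorithm that always finds a maximum-cardinality k-plex of this random graph without coordinates. With probability $1-o(1)$, its running time is $k^{O(k^2)}n^{O(1)}$ simultaneously for all $k$. The constants may depend on $\alpha$ and $\nu$.*

PROOF. Compute the clique number $\omega$, repeatedly delete vertices of degree less than $\omega-k$, and apply Theorem 5 to the remaining graph $G'$. Every maximum k-plex survives, so the answer is correct.

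The points of radius at most $R/2$ form a clique of expected size $\Theta(n^{1-\alpha})$. Thus $\omega\ge cn^{1-\alpha}$ with high probability, for some constant $c>0$. Points at radii $r,r'$ and angular difference $\theta$ have distance $\delta$ given by
$$\cosh\delta=\cosh(r-r')+2\sinh r\,\sinh r'\,\sin^2(\theta/2). \tag{2}$$
Adjacency therefore requires $\theta=O(e^{(R-r-r')/2})$. For a vertex at radius $r=R/2+x$, the expected number of neighbors of smaller radius is
$$O\Big(n\int_0^re^{(R-r-r')/2}e^{-\alpha(R-r')}\,dr'\Big)=O\big(n^{1-\alpha}e^{-(1-\alpha)x}\big).$$
Choose a constant $x_0$ so that this is at most $cn^{1-\alpha}/4$ for $x\ge x_0$. By Chernoff and union bounds, with high probability every vertex beyond radius $R/2+x_0$ has fewer than $\omega/2$ neighbors of smaller radius. These events do not depend on $k$.

If $k\le\omega/2$, the outermost vertex of $G'$ has at least $\omega/2$ neighbors of smaller radius. So $G'$ lies within radius $R/2+x_0$. By (2), this disk splits into a bounded number of sectors of diameter at most $R$, and $s(G')=O(1)$. If $k>\omega/2$, then $s(G')\le n\le k^{O(1)}$. Theorem 5 gives the bound in both cases. □

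## 6 Conclusion & Future Work

Planar geometry makes the maximum k-plex problem polynomial for each fixed $k$, even though the matching argument for cliques no longer suffices. On unit disk graphs, the cardinality problem is fixed-parameter tractable in $k$ and NP-hard for unrestricted $k$, while the weighted problem is polynomial for fixed $k$ and W[1]-hard. After peeling, the fixed-parameter bound also holds with high probability in a standard model of power law networks.

Several questions remain. Our bounds give an exponent of $n$ above 90, and a practical algorithm would need a much smaller one. The exchange rule of Sec. 5.2 may be worth testing within branch-and-cut codes. We do not know whether the dependence on $s(G)$ can be removed for arbitrary hyperbolic uniform disk graphs. A description of the facets of $P_k(G)$ in the original variables for these graphs would also be of interest.

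## Appendix

### A Proofs

**Theorem 2** *On unit disk graphs, (1) deciding whether there is a k-plex of a given size is NP-complete when $k$ is part of the input; (2) the maximum weight k-plex problem is W[1]-hard with parameter $k$.*

PROOF OF (1). Membership in NP is clear. We reduce from NUMERICAL 3-DIMENSIONAL MATCHING, which is strongly NP-complete [Garey and Johnson, 1979]. After a shift, an instance consists of three lists $(a_{i1},\dots,a_{im})$, $i=1,2,3$, of integers in $[-H,H]$ with total sum zero, where $H$ is polynomial in $m$. The question is whether the lists can be permuted so that each column sums to zero.

Let $u_1,u_2,u_3$ be unit vectors at angles of $120^\circ$, and let $v_i$ be $u_i$ rotated by $10^\circ$. Take $R=1$ and a sufficiently small $\varepsilon>0$, and create four kinds of vertices.

- *Triples.* For each integer vector $x\in[-H,H]^3$ with sum zero, put $m$ vertices at $\varepsilon p$, where $p\cdot u_i=-x_i$ for all $i$. Let $\mu$ be one more than the total number of these vertices.
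- *Tests.* For each $i$ and each integer $t\in[-H,H]$, put $\mu$ copies of a vertex $(i,t)$ at $u_i+\varepsilon\xi$, where $\xi\cdot u_i=\frac12-t$ and $\xi\cdot v_i=t-\frac12$.
- *Items.* For each $a_{ij}$, put one vertex at $u_i-v_i+\varepsilon a_{ij}v_i$.
- *Ballast.* For each $i$, put a set $B_i$ at $-u_i/4$, of a size chosen below.

Call $i$ the type of a test or item. All vertices other than tests lie within $1/2$ of the origin and form a clique. Two tests are far exactly when their types differ, and $B_i$ is far exactly from the tests of type $i$. Expanding distances to first order in $\varepsilon$ shows that test $(i,t)$ is far from triple $x$ exactly when $x_i\ge t$, and from item $a_{ij}$ exactly when $a_{ij}<t$. For $l\ne i$, the unit circles about $u_i$ and $u_l$ meet only at $0$ and $u_i+u_l$, so $|u_l-v_l-u_i|\ne1$. Adjacency between a test and an item of different types therefore depends only on their types.

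Let $g$ be the total number of tests and items. Choose $|B_i|\ge0$ so that each test $(i,t)$ is far from exactly $g+|\{j:a_{ij}<t\}|$ vertices other than triples. Put $d=g+m$. Only the tests can violate the k-plex condition. Let $W$ be the set of vertices other than triples. For a set $X$ of triples, $W\cup X$ is a k-plex exactly when
$$|\{x\in X:x_i\ge t\}|\le|\{j:a_{ij}\ge t\}|\qquad\forall i,t. \tag{3}$$
If $|X|=m$, then (3) says that the sorted $i$-th coordinates of $X$ are bounded termwise by the sorted $i$-th list. Both grand totals are zero, so equality holds throughout. Thus some $X$ of size $m$ satisfies (3) exactly when the matching instance is solvable.

It remains to show that every k-plex of size $|W|+m$ contains $W$. Suppose it omits $r$ vertices of $W$. It then contains $m+r$ triples, so $r<\mu$, and it contains a copy of $(i,-H)$ for each $i$. This test is far from every triple and from $g$ vertices of $W$. Its constraint forces all $r$ omitted vertices to be far from it. No vertex of $W$ is far from all three of these tests, so $r=0$. □

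PROOF OF (2). We reduce from GRID TILING WITH $\le$, which is W[1]-hard with parameter $m$ [Cygan et al., 2015, Chapter 14]. Given sets $S_{ij}\subseteq\{1,\dots,H\}^2$ for $1\le i,j\le m$, it asks for choices $(a_{ij},b_{ij})\in S_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$.

Call a point of $[-2,m+3]^2$ a *site* if its coordinates are both integers or both in $\mathbb Z+\frac12$. Two sites are *neighboring* if their distance is at most 1. A site with fewer than eight neighboring sites is a *border site*. The integer sites in $[1,m]^2$ are *choice sites*.

At choice site $(i,j)$, create one *light* vertex for each label in $S_{ij}$. At every other site create one *heavy* vertex, or nine at a border site. A heavy vertex at an integer site $(i,j)$ has label $(a,b)$, where $a=0$ if $i\le m$ and $a=H$ otherwise, and $b$ is defined in the same way from $j$. Place each vertex with site $(i,j)$ and label $(a,b)$ at $(i-\varepsilon a,j-\varepsilon b)$, and leave unlabeled vertices at their sites. Add a distant clique of nine heavy vertices, and take $R=1+\varepsilon/2$ for small $\varepsilon$.

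Vertices at equal or neighboring sites are adjacent, except for light pairs that violate a tiling inequality. Apart from the distant clique, there are no other edges. Let $h=O(m^2)$ be the number of heavy vertices, and put $k=h+m^2-8$. Give light vertices weight 1, and give each heavy vertex a weight exceeding the number of light vertices. The target is the total heavy weight plus $m^2$.

A tiling, together with all heavy vertices, gives $k+8$ vertices inducing minimum degree at least 8. This is a k-plex attaining the target.

Conversely, a k-plex attaining the target contains all heavy vertices and at least $m^2$ light ones. The distant clique limits its size to $k+8$. So it has exactly $m^2$ light vertices and minimum degree at least 8. Let $n_c$ be its number of vertices at choice site $c$. At each half-integer site next to a choice site, the degree condition gives $\sum_c(n_c-1)\ge0$, summed over the neighboring choice sites. Each choice site occurs in four of these sums, and $\sum_c(n_c-1)=0$ over all choice sites. Hence every one of the sums is zero.

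If some $n_c\ne1$, the lexicographically first such $c$ violates the equation at $c-(\frac12,\frac12)$. Thus each choice site contributes exactly one vertex. That vertex must be adjacent to the vertices at all eight neighboring sites, so the chosen labels form a tiling. □
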